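\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cL}{\mathcal L}\newcommand{\cG}{\mathcal G}\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}\newcommand{\cC}{\mathcal C}\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\epsilon}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic smoothing below $\mathcal O(\epsilon^{-3})$: nonsmooth optimization on a
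compact $d$-dimensional manifold has complexity exponent $3-\Theta(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\E[\tilde f(x,\xi)]+h(c(x))$ over a compact submanifold, with $h$ convex
and Lipschitz. Under bounded variance and average smoothness, the best known complexity for an
$\eps$-stationary point is $\cO(\eps^{-3})$. We show that, under the same assumptions, the exponent $3$
can be lowered on every compact manifold. In dimension $d$, a single-loop smoothing algorithm that
stores its past gradient estimates needs $\tO(\eps^{-3+1/(d-1)})$ stochastic gradients and
$\cO(\eps^{-5/2})$ iterations. With a multilevel warm start, the total number of oracle calls is
$\tO(\eps^{-2})$ for $d\le4$, which is optimal up to logarithms, and
$\tO(\eps^{-3+(7d-12)/(d^2+d-4)})$ for $d\ge5$. Conversely, on every compact $d$-dimensional manifold,
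every randomized algorithm needs $\Omega(\eps^{-3+96/(d+24)})$ stochastic gradients. The optimal exponent
is therefore $3-\Theta(1/d)$. The bound $\tO(\eps^{-3+1/(d-1)})$ on stochastic gradients also holds when
$h$ is the indicator of a convex set, under an error bound with any exponent $\theta\ge1$.
\end{abstract}

\section{Introduction}

This paper concerns the stochastic composite problem
\begin{equation}\label{prob}
\min_{x\in\M}\ F(x):=f(x)+h(c(x)),\qquad f(x):=\E[\tilde f(x,\xi)].
\end{equation}
Here $\M\subset\R^n$ is a compact submanifold of dimension $d$, the map $c:\R^n\to\R^m$ is smooth, and
$h$ is a convex function whose proximal operator can be computed. The function $f$ is accessed through
stochastic gradients. Online sparse principal component analysis is a typical example.

For $h=0$, recursive variance reduction finds an $\eps$-stationary point with $\cO(\eps^{-3})$
stochastic gradients, up to logarithms in some variants \cite{spider,storm,hangao}. Arjevani et al.\
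\cite{arjevani} proved a matching lower bound. The dimension of their instances grows as $\eps\to0$.

For Lipschitz $h$, Peng et al.\ \cite{peng} obtained $\cO(\eps^{-5})$ by smoothing, and Deng et al.\
\cite{manial} obtained $\tO(\eps^{-3.5})$ by an augmented Lagrangian method. Deng, Peng and Wu
\cite[Theorem 3.1]{dpw} reached $\cO(\eps^{-3})$ with a single loop, and Xu et al.\ \cite{xu} reached the
same order by a descent ascent method. Both papers regard this order as optimal. For an indicator $h$
and an error bound with exponent $\theta$, the bound in \cite{dpw} is
$\tO(\eps^{-\max\{\theta+2,2\theta\}})$, as in the Euclidean work \cite{lu}. Fewer iterations suffice
with exact gradients: see \cite{kong,li,zhang} for the Euclidean rate $\eps^{-5/2}$ and \cite{si} for a
Riemannian ADMM.

The manifold in \eqref{prob} does not change with $\eps$, so the lower bound of \cite{arjevani} does not
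determine the complexity on it. For smooth problems with exact oracles, a fixed dimension is known to
help \cite{vavasis,bubeck,hz}. For stochastic problems, uniform convergence bounds the number of
\emph{distinct} samples by $\tO(d\eps^{-2})$ under stronger assumptions \cite{mei}. However, solving the
resulting finite sum by the method of \cite{spider} again takes order $\eps^{-3}$ gradient evaluations.
We count every evaluation.

\subsection{Contributions}

\begin{itemize}
\item We lower the exponent in the main theorem of \cite{dpw} on every compact manifold, with no further
structure on $f$, $c$ or $h$. The iterates may travel a distance of order $1/\eps$, so they must often
return to regions already visited. We give an estimator that exploits this, and whose cost is sublinear
in the distance travelled. Nesterov momentum and a multilevel warm start reduce the remaining costs. The
estimator also improves the result of \cite{dpw} for indicator functions, for every $\theta$.

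\item We prove that a gain of order $1/d$ in the exponent is the most that is possible. The lower bound
holds on every compact manifold and for all randomized algorithms, including those that reuse samples.
\end{itemize}

Table \ref{tab} compares the bounds. We write
\begin{equation}\label{pd}
p_d:=2\quad(d\le4),\qquad p_d:=\frac{d(3d-4)}{d^2+d-4}=3-\frac{7d-12}{d^2+d-4}\quad(d\ge5).
\end{equation}
For example, $p_5\approx2.12$, $p_{10}\approx2.45$ and $p_{100}\approx2.93$.

\begin{table}[ht]
\centering\small
\caption{Cost of an $\eps$-stationary point on a compact manifold of dimension $d$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Result & $h$ & Stochastic gradients & Calls to $c$, $\nabla c$, $\prox$\\\hline
\cite{dpw,xu} & Lipschitz & $\cO(\eps^{-3})$ & $\cO(\eps^{-3})$\\
Corollary \ref{cor} & Lipschitz & $\tO(\eps^{-3+1/(d-1)})$ & $\cO(\eps^{-5/2})$\\
Theorem \ref{thm:warm} & Lipschitz & $\tO(\eps^{-p_d})$ & $\tO(\eps^{-p_d})$\\\hline
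\cite{dpw} & indicator & $\tO(\eps^{-\max\{\theta+2,2\theta\}})$ & $\tO(\eps^{-\max\{\theta+2,2\theta\}})$\\
Theorem \ref{thm:ind} & indicator & $\tO(\eps^{-3+1/(d-1)})$ &
$\cO(\eps^{-\max\{\min\{\theta,2\}+3/2,\,2\theta-2\}})$\\\hline
Theorem \ref{thm:low} & zero & $\Omega(\eps^{-\max\{2,\,3-96/(d+24)\}})$ & ---\\\hline
\end{tabular}
\end{table}

\subsection{Notations}

Norms and inner products are Euclidean, $t_+=\max\{t,0\}$, and $\nabla c$ is the Jacobian of $c$. We write
$\cP_x$ for the orthogonal projection onto the tangent space $T_x\M$, and $h^*$ for the convex conjugate
of $h$. For a closed convex set $\cC$, the projection and the normal cone are $\cP_\cC$ and $N_\cC$. The
symbol $\tO$ hides polylogarithmic factors. An \emph{oracle call} is one evaluation of
$\grad\tilde f(x,\xi)$, or of $(c,\nabla c)$, or of a proximal point of $h$ and the value of $h$ there.

\section{Preliminary}

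\subsection{Riemannian optimization}

The manifold $\M$ carries the induced metric, so $\grad\varphi(x)=\cP_x\nabla\varphi(x)$. We fix a
retraction $\cR$. By \cite[Appendix B]{boumal}, there are $\alpha\ge1$ and $\beta\ge0$ with
\begin{equation}\label{retr}
\|\cR_x(s)-x\|\le\alpha\|s\|,\qquad\|\cR_x(s)-x-s\|\le\beta\|s\|^2\qquad(x\in\M,\ s\in T_x\M).
\end{equation}
Finitely many Lipschitz charts cover $\M$. Hence there is $D\ge\max\{1,\operatorname{diam}\M\}$ such that,
for $0<r\le D$,
\begin{equation}\label{pack}
\text{a subset of $\M$ with pairwise distances greater than $r$ has at most $(D/r)^d$ points.}
\end{equation}
For the unit sphere, a volume comparison gives $D=16$ in every dimension.

\subsection{Moreau envelope}

Let $h$ be convex and $\ell_h$-Lipschitz, and let $\mu>0$. Then $Z:=\operatorname{dom}h^*$ lies in the ball
of radius $\ell_h$, and
\[
h_\mu(y):=\min_w\Big\{h(w)+\frac{\|w-y\|^2}{2\mu}\Big\}
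=\max_{z\in Z}\Big\{\ip zy-h^*(z)-\frac\mu2\|z\|^2\Big\}.
\]
The maximizer is $\nabla h_\mu(y)=(y-\prox_{\mu h}(y))/\mu$. It belongs to $\partial h(\prox_{\mu h}(y))$
and is $\mu^{-1}$-Lipschitz in $y$.

\subsection{Stationary point and smoothing problem}

We use the stationarity notion of \cite[Definition 2.9]{dpw}.

\begin{definition}\label{def}
A random point $x\in\M$ is \emph{$\eps$-stationary} if there are random $y$ and $z\in\partial h(y)$ with
\[
\E\|\cP_x(\nabla f(x)+\nabla c(x)^\top z)\|\le\eps,\qquad\|c(x)-y\|\le\eps\ \text{ surely}.
\]
\end{definition}

The smoothed objective is $F_\mu:=f+h_\mu\circ c$, and $F_\mu^*$ is its minimum over $\M$. With
$y=\prox_{\mu h}(c(x))$ and $z=\nabla h_\mu(c(x))$, we have
\begin{equation}\label{kkt}
z\in\partial h(y),\qquad\|c(x)-y\|\le\mu\ell_h,\qquad
\cP_x(\nabla f(x)+\nabla c(x)^\top z)=\grad F_\mu(x).
\end{equation}

\section{Smoothing algorithmic framework}

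The following conditions are in force in all results.

\begin{assumption}\label{A}
There are constants $L\ge1$ and $\sigma\ge0$ for which the following hold.
\begin{itemize}
\item[\bf A:] $\M$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$.
\item[\bf B:] $f$ and $c$ are continuously differentiable, and $c$ is $L$-Lipschitz on $\M$. For
$\varphi=f$, and for $\varphi=\ip z{c(\cdot)}$ with $\|z\|\le1$, all $x,x'\in\M$ satisfy
\begin{gather*}
\|\grad\varphi(x)\|\le L,\qquad\|\grad\varphi(x')-\grad\varphi(x)\|\le L\|x'-x\|,\\
|\varphi(x')-\varphi(x)-\ip{\grad\varphi(x)}{x'-x}|\le\tfrac L2\|x'-x\|^2.
\end{gather*}
\item[\bf C:] $\E\grad\tilde f(x,\xi)=\grad f(x)$ and
$\E\|\grad\tilde f(x,\xi)-\grad f(x)\|^2\le\sigma^2$ on $\M$.
\item[\bf D:] $\E\|\grad\tilde f(x',\xi)-\grad\tilde f(x,\xi)\|^2\le L^2\|x'-x\|^2$ for $x,x'\in\M$.
\end{itemize}
\end{assumption}

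\begin{remark}
These are the assumptions of \cite{dpw}, written in the ambient space with one constant. That paper uses
the mean-square condition D with a vector transport. A transport along $s$ differs from the identity by
$\cO(\|s\|)$, and the stochastic gradients have bounded second moments, so D follows after enlarging $L$.
The last inequality in B follows from the preceding one, again with a larger $L$, by integrating along a
shortest geodesic. If $\M$ is disconnected, we work in the component of the initial point.
\end{remark}

\subsection{The proposed algorithm for Lipschitz continuous function}\label{sec:lip}

\begin{assumption}\label{H}
The function $h$ is convex and $\ell_h$-Lipschitz, where $\ell_h>0$.
\end{assumption}

Our estimator keeps lists $\cA_0,\dots,\cA_I$ of past iterates, called anchors, at decreasing scales. Each
anchor $w$ stores an estimate $\hat g(w)$ of $\grad f(w)$. At a new point we estimate only the difference
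from a nearby anchor, whose variance is small by Assumption \ref{A}.D. This is Algorithm \ref{alg:est}.
To \emph{estimate} a mean always means to apply the median-of-means rule of Lemma \ref{lem:mom} to fresh
samples.

\begin{algorithm}[ht]
\caption{Anchor estimator with accuracy $\eps_0$ and failure probability $\varpi$ per estimate}
\label{alg:est}
\begin{algorithmic}[1]
\STATE Set $I=\lceil\log_2(2LD/\eps_0)\rceil$, $\eps_1=\eps_0/(2I+2)$, $r_i=2^{-i}D$ and
$\cA_i=\{x_0\}$ for $0\le i\le I$.
\STATE Estimate $\grad f(x_0)$ to accuracy $\eps_1$ and store the result as $\hat g(x_0)$.
\FOR{each query point $x$}
\STATE Find the largest $i$ such that some $w\in\cA_i$ has $\|x-w\|\le r_i$.
\IF{$i=I$}
\STATE Answer $\hat g(w)$.
\ELSE
\STATE Estimate the mean of $\grad\tilde f(x,\xi)-\grad\tilde f(w,\xi)$ to accuracy $\eps_1$, with
variance bound $L^2r_i^2$.
\STATE Let $\hat g(x)$ be $\hat g(w)$ plus this estimate. Add $x$ to $\cA_{i+1},\dots,\cA_I$ and answer
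$\hat g(x)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Nested reference points are used in SNVRG \cite{snvrg}, where they are indexed by time and then discarded.
Ours are indexed by position and kept, in the manner of a cover tree \cite{cover}. The allocation of
samples to scales is that of multilevel Monte Carlo \cite{heinrich}.

Algorithm \ref{alg:main} uses this estimator inside a smoothing iteration. As in \cite{dpw}, the gradient
of $h_\mu\circ c$ is computed exactly. We add Nesterov momentum, since otherwise the proximal steps alone
would number $\eps^{-3}$. The momentum is switched off for the final steps. Given $\eps$, $\mu$ and a
bound $\Delta$ on the initial gap, put $\rho=L(1+\ell_h)(\alpha^2+\beta)$ and
\begin{equation}\label{par}
\begin{gathered}
\eps_0=\frac{\eps}{32\alpha},\qquad
\eta=\min\Big\{\frac1{16\rho},\frac1{6L}\sqrt{\frac\mu\rho}\Big\},\qquad
\gamma=8\rho\eta,\qquad K=\Big\lceil\frac{\Delta}{\eta\eps_0^2}\Big\rceil,\\
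J=\Big\lceil1+\frac{L^2}{\rho\mu}\Big\rceil,\qquad\tau=\frac1{8\alpha^2\rho J},\qquad
\ell=1+\frac{14\alpha\Delta}{\eps_0},\qquad\varpi=\frac{\eps^2}{4\rho^2(K+J)}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{A Riemannian stochastic smoothing method with anchors and momentum}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$ and the parameters \eqref{par}.
\STATE Draw $k_*\in\{0,\dots,K-1\}$ and $j_*\in\{0,\dots,J-1\}$ uniformly and independently. Set $m_0=0$.
\FOR{$k=0,\dots,k_*+j_*-1$}
\STATE Query Algorithm \ref{alg:est} at $x_k$ to get $\delta_k$. Set
$G_k=\cP_{x_k}\big(\delta_k+\nabla c(x_k)^\top\nabla h_\mu(c(x_k))\big)$.
\STATE If $k\ge1$, set $m_k=(1-\gamma)\cP_{x_k}m_{k-1}+\gamma G_k$.
\STATE Set $v_k=(1-\gamma)m_k+\gamma G_k$.
\STATE Set $x_{k+1}=\cR_{x_k}(-\eta v_k)$ if $k<k_*$, and $x_{k+1}=\cR_{x_k}(-\tau G_k)$ otherwise.
\STATE (Safeguard.) If $\sum_{i\le k}\|x_{i+1}-x_i\|>\ell$, stop and return $\tilde x=x_k$.
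\ENDFOR
\STATE Return $\tilde x=x_{k_*+j_*}$.
\end{algorithmic}
\end{algorithm}

The two theorems of this subsection are proved in Section \ref{sec:prooflip}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A} and \ref{H} hold, and let $\eps\in(0,1]$, $\mu>0$ and $\Delta\ge\eps^2$. Every run
of Algorithm \ref{alg:main} uses at most
\[
\cO\Big(\frac{\Delta(\rho+\sqrt{\rho/\mu})}{\eps^2}+\frac1{\rho\mu}\Big)\ \text{iterations}
\quad\text{and}\quad
\tO\Big(\frac1{\eps^2}\Big(1+\frac\Delta\eps\Big)^{\frac{d-2}{d-1}}\Big)\ \text{stochastic gradients}.
\]
The hidden constants depend only on $L,\sigma,\alpha,D$. The second bound depends on $\rho$ and $\mu$ only
through a logarithm. If $F_\mu(x_0)-F_\mu^*\le\Delta$, then
\[
\E\|\grad F_\mu(\tilde x)\|^2\le\eps^2,\qquad
\Pr\big(F_\mu(\tilde x)>F_\mu^*+11\Delta\big)\le\eps^2.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions \ref{A} and \ref{H}, from any $x_0\in\M$, Algorithm \ref{alg:main} with
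$\mu=\eps/\ell_h$ and $\Delta=2\rho D^2$ returns an $\eps$-stationary point. It uses $\cO(\eps^{-5/2})$
iterations and $\tO(\eps^{-3+1/(d-1)})$ stochastic gradients.
\end{corollary}

\begin{proof}
By Assumption \ref{A}.B, the oscillation of $F_\mu$ on $\M$ is at most $LD+LD^2/2+\ell_hLD\le\Delta$.
Apply Theorem \ref{thm:main}, Jensen's inequality and \eqref{kkt}.
\end{proof}

Both costs in Theorem \ref{thm:main} decrease with $\Delta$, so it pays to spend part of the budget on a
coarse global search. For smooth problems with exact oracles this idea is due to Vavasis \cite{vavasis}.
Lemma \ref{lem:warm} carries out such a search using stochastic gradients in place of values of $f$.

\begin{theorem}\label{thm:warm}
Under Assumptions \ref{A} and \ref{H}, Algorithm \ref{alg:main}, started by the procedure of
Lemma \ref{lem:warm}, finds an $\eps$-stationary point with $\tO(\eps^{-p_d})$ oracle calls in total,
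where $p_d<3$ is given by \eqref{pd}.
\end{theorem}

\begin{remark}
On unit spheres with the normalization retraction, the constants in Corollary \ref{cor} do not depend on
$d$. Those in Theorem \ref{thm:warm} may be exponential in $d$. Unlike the method of \cite{dpw}, ours uses
mini-batches, stores anchors, and takes $\eps$ and upper bounds on $L,\sigma,\ell_h$ as input. For a given
$\eps$, the gain is small when $d$ is large. Theorem \ref{thm:low} shows that the gain in the exponent must
vanish as $d$ grows.
\end{remark}

\subsection{The proposed algorithm for indicator function}\label{sec:ind}

Now let $h$ be the indicator of a nonempty closed convex set $\cC$. Put $\omega(x)=\dist(c(x),\cC)$ and
$g=\omega^2/2$.

\begin{assumption}\label{EB}
There are $\zeta>0$, $\theta\ge1$ and $\bar\omega\in(0,1]$ such that $\omega(x_0)\le\bar\omega$, and
$\|\grad g(x)\|\ge\zeta\,\omega(x)^\theta$ for all $x\in\M$ with $\omega(x)\le\bar\omega$.
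\end{assumption}

In \cite{dpw} this inequality is imposed on all of $\M$. A restriction to a sublevel set is needed: $g$ has
a maximizer on $\M$, where $\grad g=0$, so the global inequality forces every point to be feasible. The
bound $\bar\omega\le1$ can be arranged by rescaling $c$ and $\cC$.

Let $\vartheta=\min\{\theta,2\}$, fix $\Delta\ge1+\max_\M f-\min_\M f$, and set
\[
C_1=\max\{12\Delta/\bar\omega,\ (L+1)/\zeta\},\qquad\lambda=C_1\eps^{1-\vartheta},\qquad\nu=\eps/C_1.
\]
The method has three steps.
\begin{enumerate}
\item Let $H$ be the Moreau envelope of $\dist(\cdot,\cC)$ with parameter $\nu$, composed with $c$. Run
gradient descent on $H$ from $x_0$ until a point $x'$ with $\omega(x')\le\nu$ is reached.
\item Run Algorithm \ref{alg:main} from $x'$, with $\lambda\dist(\cdot,\cC)$ in place of $h$, with
$\mu=\nu/\lambda$, and with accuracy $\eps/2$.
\item Return its output $\tilde x$ if $\omega(\tilde x)\le\eps$. Otherwise return $x'$.
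\end{enumerate}

\begin{theorem}\label{thm:ind}
Let Assumptions \ref{A} and \ref{EB} hold, and let $\eps\le1/L$. This method returns an $\eps$-stationary
point. It uses $\tO(\eps^{-3+1/(d-1)})$ stochastic gradients and
$\cO(\eps^{-\max\{\vartheta+3/2,\,2\theta-2\}})$ iterations.
\end{theorem}

Both exponents are below $\max\{\theta+2,2\theta\}$ for every $\theta\ge1$. The proof is in
Section \ref{sec:proofind}.

\subsection{Lower bound}\label{sec:low}

For the lower bound, an algorithm may be randomized and adaptive in any way. In each call it chooses a
point $x\in\M$ and a sample $\xi$, either fresh or drawn earlier. It then receives $\tilde f(x,\xi)$ and
$\grad\tilde f(x,\xi)$.

\begin{theorem}\label{thm:low}
Let $\M$ satisfy Assumption \ref{A}.A. There are $L,\sigma,c_0,\bar\eps>0$, depending only on $\M$, with the
following property. For every $\eps\le\bar\eps$ and every algorithm that makes at most
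\[
c_0\,\eps^{-\max\{2,\ 3-96/(d+24)\}}
\]
calls, there is an instance with $h=0$ and $c=0$ that satisfies Assumption \ref{A} and on which the output
has $\E\|\grad f(\tilde x)\|>\eps$. On the sphere, $96/(d+24)$ can be replaced by $48/(d+12)$.
\end{theorem}

The proof is in Section \ref{sec:prooflow}.

\section{Proof of main result}

\subsection{Common lemmas}

The first lemma is the classical median-of-means bound, which goes back to \cite{ny}.

\begin{lemma}\label{lem:mom}
Let $X$ be a random vector with $\E\|X-\E X\|^2\le s^2$. From
$\lceil1+36s^2/a^2\rceil\lceil8\log(1/\varpi)\rceil$ independent copies, one can compute a vector that is
within $a$ of $\E X$ with probability at least $1-\varpi$.
\end{lemma}

\begin{proof}
Form $\lceil8\log(1/\varpi)\rceil$ group means. By Chebyshev's inequality, each is within $a/3$ of $\E X$
with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability
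at least $1-\varpi$. Return a group mean that is within $2a/3$ of more than half of the group means, or any
group mean if there is none. On the above event such a mean exists, and it is within $a$ of $\E X$.
\end{proof}

The next lemma is the source of the gain over $\eps^{-3}$.

\begin{lemma}[Cost of the estimator]\label{lem:est}
Let $\eps_0\le1$, and let Algorithm \ref{alg:est} be queried at adaptively chosen points
$x_0,\dots,x_{T-1}\in\M$. With probability at least $1-T\varpi$, every answer is within $\eps_0$ of the true
gradient. If $\sum_k\|x_{k+1}-x_k\|\le\ell$, then the number of stochastic gradients is
\[
\cO\Big(\big(1+\sigma^2+IL^2D^2\ell^{\frac{d-2}{d-1}}\big)I^2\eps_0^{-2}\log(2/\varpi)\Big).
\]
\end{lemma}

\begin{proof}
At most $T$ estimates are made, including the initial one. Each uses fresh samples, so each fails with
conditional probability at most $\varpi$. Suppose none fails. By induction on the insertions, every
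$w\in\cA_i$ has $\|\hat g(w)-\grad f(w)\|\le(i+1)\eps_1$. Each answer therefore has error at most
$(I+1)\eps_1+Lr_I\le\eps_0$.

A point enters $\cA_j$ only if it is farther than $r_j$ from every member of $\cA_j$. By \eqref{pack}, there
are at most $(D/r_j)^d$ insertions into $\cA_j$. The query path has length more than $r_j$ between
consecutive members, so there are also at most $\ell/r_j$ insertions.

A query resolved at a level $i<I$ causes an insertion into $\cA_{i+1}$. Since $Lr_i\ge\eps_0/2\ge\eps_1$, it
costs $\cO(L^2r_i^2\eps_1^{-2}\log(2/\varpi))$ stochastic gradients. With $r=r_{i+1}=r_i/2$,
\[
r^2\min\Big\{\frac{D^d}{r^d},\frac\ell r\Big\}
\le\big(D^dr^{2-d}\big)^{\frac1{d-1}}(\ell r)^{\frac{d-2}{d-1}}
=D^{\frac d{d-1}}\ell^{\frac{d-2}{d-1}}\le D^2\ell^{\frac{d-2}{d-1}}.
\]
Sum over $i<I$ and add the cost of the initial estimate.
\end{proof}

Under Assumption \ref{H}, define for $z\in Z$
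\[
\cL(x,z)=f(x)+\ip z{c(x)}-h^*(z)-\tfrac\mu2\|z\|^2,\qquad
\cG(x,z)=\cP_x(\nabla f(x)+\nabla c(x)^\top z).
\]
Thus $F_\mu(x)=\max_z\cL(x,z)$, the function $\cL(x,\cdot)$ is $\mu$-strongly concave, and $\cG(x,\cdot)$ is
affine.

\begin{lemma}\label{lem:basic}
Let $x,\hat x\in\M$, $s\in T_x\M$, $x'=\cR_x(s)$ and $z,z'\in Z$. Then
\begin{gather}
\|\cG(x,z)\|\le\rho,\qquad\|\cG(x',z')-\cG(x,z)\|\le\rho\|s\|+L\|z'-z\|,\label{b1}\\
|\cL(x',z)-\cL(x,z)-\ip{\cG(w,z)}s|\le\rho\|s\|^2\quad\text{for }w\in\{x,x'\},\label{b2}\\
F_\mu(x')\le F_\mu(x)+\ip{\grad F_\mu(x)}s+\Big(\rho+\frac{\alpha^2L^2}{2\mu}\Big)\|s\|^2,\label{b3}\\
F_\mu(\hat x)\ge\cL(x,z)-\frac{\|\cG(x,z)\|^2}{2\rho}-\rho\|\hat x-x\|^2.\label{b4}
\end{gather}
\end{lemma}

\begin{proof}
The function $\cL(\cdot,z)$ satisfies the three inequalities of Assumption \ref{A}.B with constant
$L(1+\ell_h)$. Together with \eqref{retr}, this gives \eqref{b1} and \eqref{b2}. For
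$z=\nabla h_\mu(c(x))$, smoothness of $h_\mu$ gives $F_\mu(x')\le\cL(x',z)+\|c(x')-c(x)\|^2/(2\mu)$, and
\eqref{b3} follows. Finally,
\[
F_\mu(\hat x)\ge\cL(\hat x,z)\ge\cL(x,z)-\|\cG(x,z)\|\,\|\hat x-x\|-\tfrac\rho2\|\hat x-x\|^2,
\]
and Young's inequality gives \eqref{b4}.
\end{proof}

\subsection{Proof of Section \ref{sec:lip}}\label{sec:prooflip}

We first study the momentum steps. Write $b=1-\gamma\in[1/2,1)$, $F_k=F_\mu(x_k)$,
$z_k=\nabla h_\mu(c(x_k))$ and $g_k=\grad F_\mu(x_k)$. For the analysis only, take $\bar z_0\in Z$ and set
\begin{gather*}
\bar z_{k+1}=b\bar z_k+\gamma z_{k+1},\qquad\bar g_k=\cG(x_k,\bar z_k),\qquad u_k=\bar g_k-m_k,\\
\Gamma_k=F_k-\cL(x_k,\bar z_k)\ge0,\qquad\Psi_k=\|m_k\|^2+\|u_k\|^2+16\rho\Gamma_k.
\end{gather*}
Our Lyapunov function is
\[
\mathcal V_k=\frac34F_k+\kappa\|m_k\|^2+\frac{\|u_k\|^2}{32\rho}+\frac{\Gamma_k}{4b},\qquad
\kappa=\frac\eta{2\gamma}-\frac\eta4\in\Big[0,\frac1{16\rho}\Big].
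\]
The first two terms are modelled on the energy used for nonconvex accelerated gradient descent in
\cite{jin}. Note that
\begin{equation}\label{sand}
0\le\mathcal V_k-\tfrac34F_k\le\Psi_k/(16\rho).
\end{equation}

\begin{lemma}\label{lem:lyap}
One can choose $\bar z_0$ so that $\mathcal V_0-\frac34F_\mu^*\le2(F_0-F_\mu^*)$. Moreover, if
$x_{k+1}=\cR_{x_k}(-\eta v_k)$ and $\|G_i-g_i\|\le\eps_0$ for $i=k,k+1$, then
\begin{equation}\label{lyap}
\mathcal V_{k+1}\le\mathcal V_k-\frac\eta8\Psi_k-\frac\eta{10}\|v_k\|^2+\frac52\eta\eps_0^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $s_0$ minimize over $T_{x_0}\M$ the smooth, strongly convex function
\[
Q(s)=\max_{z\in Z}\{\cL(x_0,z)+\ip{\cG(x_0,z)}s\}+4\rho\|s\|^2,
\]
and let $\bar z_0$ be the maximizer at $s_0$. Then $\bar g_0=-8\rho s_0$. Since $m_0=0$,
\[
Q(s_0)=\cL(x_0,\bar z_0)-\|\bar g_0\|^2/(16\rho)=F_0-\Psi_0/(16\rho).
\]
By \eqref{b2}, $Q(s_0)\ge F_\mu(\cR_{x_0}(s_0))\ge F_\mu^*$. With \eqref{sand}, this proves the first claim.

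For \eqref{lyap}, we drop the index $k$ and use a prime for $k+1$.

\emph{Step 1: objective and momentum.} Strong concavity gives $\cL(x,z')\le F-\frac\mu2\|z'-z\|^2$. By
\eqref{b2} with $w=x'$,
\[
F'\le F-\eta\ip{g'}v+\rho\eta^2\|v\|^2-\tfrac\mu2\|z'-z\|^2.
\]
From \eqref{par}, $\eta\gamma\le\mu/(4L^2)$ and $2\gamma\rho\eta\le1$. Hence \eqref{b1} gives
$\eta\gamma\|g'-g\|^2\le\frac\mu2\|z'-z\|^2+\rho\eta^2\|v\|^2$, and so
\begin{equation}\label{s1}
F'\le F-\eta\ip{g'}v-\eta\gamma\|g'-g\|^2+2\rho\eta^2\|v\|^2.
\end{equation}
Since $m'-\gamma(G'-g')=\cP_{x'}(bm+\gamma g')$, we have
$\|m'\|^2\le\|bm+\gamma g'\|^2+2\gamma\eps_0\|m'\|$. Multiply by $\eta/(2\gamma)$ and use
$\eps_0\|m'\|\le\frac14\|m'\|^2+\eps_0^2$ to get
\begin{equation}\label{s2}
\kappa\|m'\|^2\le\frac{\eta b^2}{2\gamma}\|m\|^2+\eta b\ip{g'}m+\frac{\eta\gamma}2\|g'\|^2+\eta\eps_0^2.
\end{equation}
Add \eqref{s1} and \eqref{s2}, and recall that $v=bm+\gamma G$. The terms containing $g'$ sum to
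$\eta\gamma$ times
\[
\tfrac12\|g'-G\|^2-\tfrac12\|G\|^2-\|g'-g\|^2\le\eps_0^2-\tfrac12\|G\|^2.
\]
Also $\eta b^2/(2\gamma)=\kappa-\eta/4-\eta b/2$ and $\|v\|^2\le b\|m\|^2+\gamma\|G\|^2$. Therefore
\begin{equation}\label{e1}
F'+\kappa\|m'\|^2\le F+\kappa\|m\|^2-\frac\eta4\|m\|^2
-\Big(\frac\eta2-2\rho\eta^2\Big)\|v\|^2+2\eta\eps_0^2.
\end{equation}

\emph{Step 2: the tracking error.} As $\cG(x',\cdot)$ is affine,
$u'=b\cP_{x'}(\cG(x',\bar z)-m)+\gamma(g'-G')$. By \eqref{b1} and $\rho\eta=\gamma/8$,
\[
\|u'\|\le b\|u\|+\gamma(\|v\|/8+\eps_0).
\]
Convexity of the square gives $\|u'\|^2\le b\|u\|^2+\gamma(\|v\|^2/32+2\eps_0^2)$. Equivalently,
\begin{equation}\label{e2}
\frac{\|u'\|^2-\|u\|^2}{32\rho}\le-\frac\eta4\|u\|^2+\frac\eta{128}\|v\|^2+\frac\eta2\eps_0^2.
\end{equation}

\emph{Step 3: the dual gap.} Concavity gives $\cL(x',\bar z')\ge b\cL(x',\bar z)+\gamma F'$. By \eqref{b2}
with $w=x$,
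\[
\Gamma'/b\le F'-\cL(x',\bar z)\le\Gamma+F'-F+\eta\|\bar g\|\|v\|+\rho\eta^2\|v\|^2.
\]
Now $\|\bar g\|\|v\|\le\frac12(\|m\|^2+\|u\|^2)+\|v\|^2$ and
$\Gamma-\Gamma/b\le-\gamma\Gamma=-8\rho\eta\Gamma$. Thus
\begin{equation}\label{e3}
\frac{\Gamma'-\Gamma}{4b}-\frac{F'-F}4\le-2\rho\eta\Gamma+\frac\eta8(\|m\|^2+\|u\|^2)
+\frac{\eta+\rho\eta^2}4\|v\|^2.
\end{equation}

Add \eqref{e1}, \eqref{e2} and \eqref{e3}. Since $\rho\eta\le1/16$, the coefficient of $\eta\|v\|^2$ is at
most $-\frac14+\frac9{64}+\frac1{128}<-\frac1{10}$. This gives \eqref{lyap}.
\end{proof}

A small $\Psi_k$ need not give a small gradient at $x_k$ itself. The final steps of the algorithm supply
one.

\begin{lemma}\label{lem:final}
Let $y_0=x_k$ and $y_{j+1}=\cR_{y_j}(-\tau\hat G_j)$ for $0\le j<J$, where $\hat G_j\in T_{y_j}\M$ and
$\|\hat G_j-\grad F_\mu(y_j)\|\le\eps_0$. Then
\[
\frac1J\sum_{j<J}\|\grad F_\mu(y_j)\|^2\le16\alpha^2\Psi_k+\eps_0^2,\qquad
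F_\mu(y_j)\le F_k+\eps_0^2\quad(j\le J).
\]
\end{lemma}

\begin{proof}
By \eqref{par}, $\tau(\rho+\alpha^2L^2/(2\mu))\le1/4$. So \eqref{b3} gives
\[
F_\mu(y_{j+1})\le F_\mu(y_j)-\frac\tau2\|\grad F_\mu(y_j)\|^2-\frac\tau4\|\hat G_j\|^2+\frac\tau2\eps_0^2.
\]
The second claim follows because $\tau J\le1$. Put $Y=\tau\sum_{j<J}\|\hat G_j\|^2$. By \eqref{retr} and
Cauchy--Schwarz, $\rho\|y_J-y_0\|^2\le\rho\alpha^2\tau JY=Y/8$. Then \eqref{b4} at $(x_k,\bar z_k)$ gives
$F_\mu(y_J)\ge F_k-\Psi_k/\rho-Y/8$. Summing the descent inequality yields
\[
\frac\tau2\sum_{j<J}\|\grad F_\mu(y_j)\|^2\le\frac{\Psi_k}\rho+\frac{\tau J}2\eps_0^2.
\]
Divide by $\tau J/2=1/(16\alpha^2\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $K+J$ iterations. The safeguard keeps the length of the query path at most $\ell$. The
cost bounds therefore follow from \eqref{par} and Lemma \ref{lem:est}.

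Now let $F_0-F_\mu^*\le\Delta$. Ignore the safeguard for the moment. Consider the run that takes momentum
steps up to $x_K$. For each $k<K$, consider also the branch that leaves this run at $x_k$ and takes $J$
steps of size $\tau$. Generate all of these independently of $(k_*,j_*)$. The output is then the $j_*$-th
point of branch $k_*$. Let $\mathcal E_k$ be the event that all answers on the momentum run and on branch
$k$ have error at most $\eps_0$. These answers rest on at most $K+J$ estimates. As in Lemma \ref{lem:est},
$\Pr(\mathcal E_k^c)\le(K+J)\varpi=\eps^2/(4\rho^2)$.

We have $\Delta\le\eta K\eps_0^2\le2\Delta$. If any $\mathcal E_k$ occurs, summing \eqref{lyap} and using
$\mathcal V_K\ge\frac34F_\mu^*$ gives
\begin{equation}\label{sum}
\frac\eta8\sum_{i<K}\Psi_i+\frac\eta{10}\sum_{i<K}\|v_i\|^2
\le2\Delta+\frac52\eta K\eps_0^2\le\frac92\eta K\eps_0^2.
\end{equation}
By Cauchy--Schwarz, the momentum run then has length at most
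\[
\alpha\eta\sum_{i<K}\|v_i\|\le\sqrt{45}\,\alpha\eta K\eps_0\le14\alpha\Delta/\eps_0.
\]
On $\mathcal E_k$, branch $k$ has length at most $\alpha\tau J(\rho+\eps_0)\le1$. So the safeguard is not
triggered on $\mathcal E_{k_*}$.

By \eqref{sum}, $K^{-1}\sum_{k<K}\Psi_k\le36\eps_0^2$ whenever some $\mathcal E_k$ occurs. In all cases
$\|\grad F_\mu\|\le\rho$. Lemma \ref{lem:final} now gives
\[
\E\|\grad F_\mu(\tilde x)\|^2
\le\E\Big[\frac1K\sum_{k<K}\mathbf 1_{\mathcal E_k}(16\alpha^2\Psi_k+\eps_0^2)\Big]+\frac{\eps^2}4
\le577\alpha^2\eps_0^2+\frac{\eps^2}4\le\eps^2.
\]
Finally, on $\mathcal E_k$, \eqref{sand} and \eqref{lyap} give $\frac34(F_k-F_\mu^*)\le7\Delta$. By
Lemma \ref{lem:final}, $F_\mu(\tilde x)\le F_\mu^*+11\Delta$ on $\mathcal E_{k_*}$.
\end{proof}

We turn to the warm start. Its constants depend on $\M$, $L$, $\sigma$ and $\ell_h$, but not on $\mu$.

\begin{lemma}[Warm start]\label{lem:warm}
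Let $a,\varpi_0\in(0,1/2]$ and $\mu>0$. With $\tO(a^{-2}+a^{-d/2})$ oracle calls, one can compute $x_0\in\M$
such that $F_\mu(x_0)-F_\mu^*\le Ca\log(1/a)$ with probability at least $1-\varpi_0$. The cost is
logarithmic in $1/\varpi_0$.
\end{lemma}

\begin{proof}
Nets in this proof refer to the geodesic distance. Let $r_0\ge1$ bound the geodesic diameter, put
$r_i=2^{-i}r_0$, and choose $I$ with $\sqrt a/2<r_I\le\sqrt a$. Take $r_i$-nets $\mathcal N_i$ of $\M$ with
$|\mathcal N_i|=\cO(r_i^{-d})$ and $\mathcal N_0=\{o\}$. Points of different nets count as different nodes.
Give each $w\in\mathcal N_i$, $i\ge1$, a parent $\bar w\in\mathcal N_{i-1}$ within distance $r_{i-1}$. Divide
the failure probability equally among the estimates below, and suppose that none fails.

\emph{Gradients.} Estimate $\grad f(o)$ to accuracy $a/r_0$. For $w\in\mathcal N_i$, estimate
$\grad f(w)-\grad f(\bar w)$ to accuracy $a/r_i$, at cost $\tO(r_i^4/a^2)$. Summing along the ancestors of
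$w$ gives $\hat g(w)$ with error at most $\sum_{j\le i}a/r_j\le2a/r_i$.

\emph{Values.} Let $\phi:[0,1]\to\M$ be a shortest geodesic from $\bar w$ to $w$, and let $t$ be uniform on
$[0,1]$. The random variable
\[
\ip{\grad\tilde f(\phi(t),\xi)-\grad\tilde f(\bar w,\xi)}{\phi'(t)}
\]
has mean $f(w)-f(\bar w)-\ip{\grad f(\bar w)}{w-\bar w}$ and second moment at most $L^2r_{i-1}^4$. Let $e(w)$
estimate this mean to accuracy $a$, again at cost $\tO(r_i^4/a^2)$. Define
\[
\hat f(o)=0,\qquad\hat f(w)=\hat f(\bar w)+\ip{\hat g(\bar w)}{w-\bar w}+e(w).
\]
Each level adds an error of at most $3a$, so $|\hat f(w)-f(w)+f(o)|\le3aI$. The total cost so far is
$\tO(a^{-2}\sum_{i\le I}r_i^{4-d})=\tO(a^{-2}+a^{-d/2})$.

\emph{Search.} For $w\in\mathcal N_I$, consider the convex model
\[
Q_w(s)=\hat f(w)+\ip{\hat g(w)}s+h_\mu(c(w)+\nabla c(w)s),\qquad s\in T_w\M,\ \|s\|\le r_I.
\]
The exponential map is a retraction, so \eqref{b2} holds for it with another constant. Maximizing over $z$
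there gives
\begin{equation}\label{model}
|Q_w(s)-F_\mu(\operatorname{Exp}_w(s))+f(o)|\le3aI+2a+\cO(r_I^2)=\cO(a\log(1/a)).
\end{equation}
The ellipsoid method minimizes a convex function of oscillation $\cO(1)$ over a $d$-dimensional ball to
accuracy $a$ with $\cO(d^2\log(1/a))$ evaluations of its value and gradient \cite{ny}. Run it for this
number of steps on every $Q_w$, at total cost $\tO(a^{-d/2})$. Return $\operatorname{Exp}_w(s)$ for the pair
$(w,s)$ with the least model value found. The images of the balls cover $\M$, so \eqref{model} proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Let $\eps$ be small, $\mu=\eps/\ell_h$, $\varpi_0=\eps/(2\rho)$ and $a\in[\eps,1/2]$. Apply
Lemma \ref{lem:warm}. Then run Algorithm \ref{alg:main} with accuracy $\eps/2$ and $\Delta=Ca\log(1/a)$,
using fresh samples. We get $\E\|\grad F_\mu(\tilde x)\|\le\eps/2+\rho\varpi_0=\eps$, so $\tilde x$ is
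$\eps$-stationary by \eqref{kkt}.

The cost bounds of Theorem \ref{thm:main} hold even if the warm start fails. The number of oracle calls is
therefore
\[
\tO\Big(a^{-2}+a^{-d/2}+\eps^{-2}(a/\eps)^{\frac{d-2}{d-1}}+a\eps^{-5/2}+\eps^{-1}\Big).
\]
For $d\le4$, take $a=\eps$, which gives $\tO(\eps^{-2})$. For $d\ge5$, take
$a=\eps^{2(3d-4)/(d^2+d-4)}$. Then $a^{-d/2}=\eps^{-p_d}$ and $a/\eps=\eps^{-(d-1)(d-4)/(d^2+d-4)}\ge1$. The
third term has exponent $2+(d-2)(d-4)/(d^2+d-4)=p_d$. The ratio of the fourth term to the third is
$\eps^{1/2}(a/\eps)^{1/(d-1)}\le1$. The other two terms are smaller.
\end{proof}

\subsection{Proof of Section \ref{sec:ind}}\label{sec:proofind}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
We have $H=\omega^2/(2\nu)$ where $\omega\le\nu$, and $H=\omega-\nu/2$ elsewhere. Apply \eqref{b3} with $f=0$,
$\ell_h=1$ and smoothing parameter $\nu$. The stepsize that minimizes this upper bound is of order $\nu$, and
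it decreases $H$ by at least $c_2\nu\|\grad H\|^2$ for a constant $c_2>0$. In particular
$\omega\le\bar\omega$ throughout step 1.

Put $\bar\theta=\max\{\theta,2\}$. While $\omega>\nu$, we have $H>\nu/2$ and
$\|\grad H\|=\|\grad g\|/\omega\ge\zeta H^{\bar\theta-1}$. By convexity of $t\mapsto t^{3-2\bar\theta}$, each
step increases $H^{3-2\bar\theta}$ by at least $c_2\zeta^2\nu$. So step 1 ends after
$\cO(\eps^{2-2\bar\theta})$ iterations. It uses no samples.

In step 2, $F_\mu=f+\lambda H$ and $\lambda\nu\le1$. Hence $F_\mu(x')\le f(x')+1/2$ and
$F_\mu(x')-F_\mu^*\le\Delta$. Moreover $\rho=\Theta(\lambda)$,
$\rho+\sqrt{\rho/\mu}=\cO(\eps^{1/2-\vartheta})$ and $1/(\rho\mu)=\cO(1/\eps)$. Theorem \ref{thm:main} now
gives the stated costs.

With probability at least $1-\eps^2/4$, we have $F_\mu(\tilde x)\le F_\mu(x')+11\Delta$. On this event
\[
\lambda\omega(\tilde x)\le\lambda H(\tilde x)+1/2\le12\Delta,\qquad\text{so}\qquad
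\omega(\tilde x)\le\bar\omega\,\eps^{\vartheta-1}.
\]
If $\theta\ge2$, the point $\tilde x$ is then accepted. If $\theta<2$ and
$\eps<\omega(\tilde x)\le\bar\omega$, then
$\|\grad F_\mu(\tilde x)\|\ge\lambda\zeta\eps^{\theta-1}-L\ge1$. By Markov's inequality this has probability
at most $\eps^2/4$. So $\tilde x$ is rejected with probability at most $\eps^2/2$.

For the returned point $x$, take $y=\cP_\cC(c(x))$. Then $\|c(x)-y\|\le\eps$ surely. If $\tilde x$ is
accepted, take $z=\lambda(c(x)-y)/\max\{\nu,\omega(x)\}\in N_\cC(y)$. The residual in Definition \ref{def} is
then $\|\grad F_\mu(\tilde x)\|$. Otherwise take $z=0$, with residual at most $L$. The expected residual is
at most $\eps/2+L\eps^2/2\le\eps$.
\end{proof}

\subsection{Proof of Section \ref{sec:low}}\label{sec:prooflow}

We hide all approximate stationary points at the end of a corridor of $N$ rooms. The exit of each room is
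a small random set. It is too small to find by search, and the slope that points to it is visible only in
rare samples. Hidden paths are a classical device in query lower bounds \cite{hpv,vavasis}, and coding the
vertices in several blocks of coordinates is used in \cite{rubinstein}. Hiding progress by Bernoulli noise
is the idea of \cite{arjevani}.

Notation in this subsection is local. Fix an integer $q\ge1$, and let $N$ be large. The positive constants
$c,C$ may change from line to line, and depend only on $q$ and $\M$. For a suitable
$r=\Theta(N^{-4/q})\le1$, there is a set $\mathcal Z\subset\{y\in\R^q:10\le\|y\|\le11\}$ of $4N^4$ points with
pairwise distances greater than $4r$. The \emph{keys} are $w_0=w_1=0$ and distinct points
$w_2,\dots,w_N\in\mathcal Z$.

\paragraph{The corridor.}
Let $\chi(u)=1$ for $|u|\le1$, $\chi(u)=\cos^2(\frac\pi2(|u|-1))$ for $1\le|u|\le2$, and $\chi(u)=0$
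otherwise. Then $\chi$ is $C^{1,1}$ and $|\chi'|=\pi\sqrt{\chi(1-\chi)}$. On $\R^q$ define
\[
\Omega(y)=\chi(\|y\|/20),\qquad B_0(y)=B_1(y)=\chi(\|y\|),\qquad
B_j(y)=\chi(\|y-w_j\|/r)\quad(2\le j\le N),
\]
and $B_{N+1}=0$. Put $\lambda(u)=\chi((5|u|-2)_+)$, which is $1$ for $|u|\le0.6$ and $0$ for $|u|\ge0.8$. Let
$\varsigma$ be a smooth odd function that equals $1$ on $[0.6,0.8]$ and vanishes unless $0.55<|u|<0.9$. Let
$e(t)$ equal $\chi(1000(t-\frac12))$ for $t\le\frac12$, equal $1$ on $[\frac12,N]$, and equal $\chi(20(t-N))$
for $t\ge N$.

There are two registers $y^0,y^1\in\R^q$, and $y^j$ means $y^{j\bmod2}$. Define
\begin{gather*}
A_j=(1-\lambda(t-j))\,\Omega(y^j)+\lambda(t-j)\,B_j(y^j),\\
U(y^0,y^1,t)=e(t)A_jA_{j+1}\qquad(j\le t\le j+1,\ 0\le j\le N),
\end{gather*}
and $U=0$ for other $t$. The formulas agree near each integer $t=j$, where $A_{j-1}=A_{j+1}$. The progress
function is
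\begin{equation}\label{W}
W=t+c_1\sum_{j=0}^N\varsigma(t-j)\,g_j(y^j),\qquad g_j(y)=\sqrt{\|y-w_j\|^2+r^2}.
\end{equation}
The constant $c_1>0$ is so small that $\partial_tW\ge1/2$ and $|W-t|\le1$ on the support of $U$.

To fit the corridor in a bounded set, we wind $t$ around a loop. Fix a smooth simple closed curve in $\R^2$,
traversed at speed $1000$ by $t\in\R/2\mathbb Z$, with tubular coordinates $(t,u)$ for signed distance
$|u|<3$. Choose it so that its part in the disc of radius $10$ is the segment $(1000(t-\frac12),0)$. For
$x=(y^0,y^1,p)\in\R^{2q+2}$ and $s\in\R$, put
\[
V(x,s)=\chi(2s)\,\chi(u)\sum_{i\in\mathbb Z}U(y^0,y^1,t+2i)
\]
if $p$ has tubular coordinates $(t,u)$, and $V=0$ otherwise.

If $U>0$ and $j$ is an integer nearest to $t$, then $B_j(y^j)>0$. The supports of $B_j$ and $B_{j+2i}$ are
disjoint for $i\ne0$. So at most one term of the sum is nonzero near any point. On $\{V>0\}$ this term
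determines a real value of $t$, and hence $W$. Call a point \emph{terminal} if $V>0$ and $t\ge N$. A terminal
point has $\|y^N-w_N\|\le2r$.

For $\|x\|\le5$, neither $V$ nor $W$ depends on $N$, $r$ or the keys:
\begin{equation}\label{start}
V=\chi(2s)\chi(p_2)\chi(\min\{p_1,0\})\chi(\|y^0\|)\chi(\|y^1\|),\qquad W=t=\tfrac12+p_1/1000.
\end{equation}
All points with $V>0$ and $t\le\frac12$ have $\|x\|\le4$.

\paragraph{The background.}
Let $\kappa(x)=1-(1-\|x\|^2/25)_+^2$ and
\[
\Phi_0(x,s)=s^2+6\exp(s)\kappa(x)+\|x\|^2(-1-s)_+^2+(\|x\|-2000)_+^2.
\]
We have $\ip{\nabla_x\Phi_0}x\ge0$. Equality requires $x=0$, or $\|x\|\ge5$ and $s\ge-1$. In the first case
$\partial_s\Phi_0=2s$, and in the second $\partial_s\Phi_0=2s+6\exp(s)\ge1/5$. So the origin is the only
critical point. On the support of $V$, the last two terms of $\Phi_0$ vanish.

Write $z=(x,s)$. Then $\ip{\nabla\Phi_0}z\ge2s^2-3+2\|x\|(\|x\|-2000)_+$. This is positive for $\|z\|\ge R$,
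where $R$ is a constant so large that the open ball of radius $R$ contains the support of $V$. Choose $C_0$
with $C_0\|z\|^2\ge\Phi_0$ for $R\le\|z\|\le2R$, and replace $\Phi_0$ by
$\chi(\|z\|/R)\Phi_0+(1-\chi(\|z\|/R))C_0\|z\|^2$. The radial derivative stays positive for $\|z\|\ge R$, so no
critical point is created.

\begin{lemma}\label{lem:geo}
At every nonterminal point with $V>0$, the following hold.
\begin{itemize}
\item[(i)] $\|\nabla V\|\ge cV(1-V)$, $|\partial_sV|\le2\pi\sqrt V$, $\|\nabla W\|\le C$ and $|W|\le2N$.
\item[(ii)] There is $X^+$ with $\|X^+\|\le C$, $\ip{\nabla V}{X^+}\ge0$ and $\ip{\nabla W}{X^+}\ge c$.
\item[(iii)] If $t\ge\frac12$, there is $X^-$ with $\|X^-\|\le C$, $\ip{\nabla V}{X^-}\ge0$,
$\ip{\nabla W}{X^-}\le-c$ and $\ip{\nabla\Phi_0}{X^-}\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the coordinates $(y^0,y^1,t,u,s)$, which changes norms only by constant factors.

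(i) For $[0,1]$-valued functions, the property $\|\nabla\varphi\|\ge c\varphi(1-\varphi)$ is preserved by
$\varphi\mapsto1-\varphi$. Up to a factor $\sqrt2$ in $c$, it is also preserved by multiplying two functions
of disjoint sets of variables. It holds for $\chi,\lambda,e,\Omega$ and $B_j$. Locally, $A_j$ equals
$1-\lambda(1-B_j)$ or $(1-\lambda)\Omega$, and at most one factor of $U$ depends on $t$. This proves the first
bound. The other bounds follow directly from the definitions.

(ii), (iii) If $t<\frac12$, take $X^+=\partial_t$. If $\partial_tV=0$, take $X^\pm=\pm\partial_t$. In the
remaining case, some $j\le N$ has $0.6<|t-j|<0.8$ and $B_j(y^j)<\Omega(y^j)$. In particular
$\|y^j-w_j\|>r$. Let $Y$ be the unit vector in that register that points from $y^j$ to $w_j$. Both $B_j$ and
$\Omega$ have nonnegative derivative along $Y$, and $g_j$ has derivative at most $-1/\sqrt2$.
\begin{itemize}
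\item If $t<j$, then $\partial_tV<0$ and $\varsigma(t-j)=-1$. Take $X^+=Y$ and $X^-=-\partial_t$.
\item If $t>j$, then $\partial_tV>0$ and $\varsigma(t-j)=1$. Take $X^+=\partial_t$ and $X^-=Y$.
\end{itemize}
It remains to check the condition on $\Phi_0$. If $\|x\|\ge5$, then $\nabla_x\Phi_0=0$, and $X^-$ has no
$s$-component. If $\|x\|<5$ and $t\ge\frac12$, then $X^-=-\partial_t$ and $p_1\ge0$ by \eqref{start}. In both
cases $\ip{\nabla\Phi_0}{X^-}\le0$.
\end{proof}

Fix a smooth function $\psi$ with $\psi(v)=v$ on $[0,\frac14]$ and $\psi=-1$ on $[\frac34,1]$. For a large
constant $M$, define
\[
\Phi=\Phi_0-V(\Phi_0+M)+\psi(V)W/N,
\]
where the last term is zero on $\{V=0\}$. The floor of the corridor descends with $W$, while its rim rises
with $W$. The function $\Phi-C_0\|z\|^2$ is supported in a fixed ball and bounded by $C$. Its gradient is
$Cr^{-2}$-Lipschitz.

\begin{lemma}\label{lem:slope}
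For a suitable constant $M$ and all large $N$, we have $\|\nabla\Phi\|\ge c/N$ at every nonterminal point.
\end{lemma}

\begin{proof}
By \eqref{start}, $V=1$ on the ball of radius $1/2$. Outside this ball $\|\nabla\Phi_0\|\ge c$. This settles
the points with $V=0$, where $\nabla\Phi=\nabla\Phi_0$. Where $V>0$,
\[
\nabla\Phi=(1-V)\nabla\Phi_0-\Lambda\nabla V+\psi(V)\nabla W/N,\qquad\Lambda=\Phi_0+M-\psi'(V)W/N.
\]
For large $M$, we have $M/2\le\Lambda\le2M$.

\emph{Case 1: $V\ge1/4$.} The constants in this case do not depend on $M$. We may assume
$\|\nabla\Phi\|\le1/N$. Lemma \ref{lem:geo}(i) gives $cM(1-V)\le C(1-V)+C/N$. For large $M$, it follows that
$1-V\le C/(MN)$, and so $\psi(V)=-1$. By Lemma \ref{lem:geo}(ii),
\[
\ip{\nabla\Phi}{X^+}\le C/(MN)-c/N.
\]
Fix $M$ so that the right side is at most $-c/(2N)$.

\emph{Case 2: $0<V\le1/4$ and $\|x\|\le4$.} By \eqref{start}, $\nabla\Phi$ is within $C/N$ of the gradient of
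the fixed function $\Phi_1=\Phi_0-V(\Phi_0+M)$. Consider the compact set
$\{\|x\|\le4,\ |s|\le1,\ V\le1/4\}$. If $x\ne0$, then
$\ip{\nabla_x\Phi_1}x\ge(1-V)\ip{\nabla_x\Phi_0}x>0$. If $x=0$, then $s\ne0$ and
$s\,\partial_s\Phi_1\ge2(1-V)s^2>0$. So $\|\nabla\Phi_1\|\ge c$ on this set, which suffices for large $N$.

\emph{Case 3: $0<V\le1/4$ and $\|x\|>4$.} Here $t>\frac12$. Lemma \ref{lem:geo}(iii) gives
$\ip{\nabla\Phi}{X^-}\le-cV/N$. This suffices when $V\ge v_0$, for any fixed constant $v_0>0$. Let $V<v_0$. If
$\|x\|\ge5$, then $\partial_s\Phi\ge(1-V)/5-4\pi M\sqrt V$. If $\|x\|\le5$, then \eqref{start} gives
$\|\nabla\Phi-\nabla\Phi_0\|\le C\sqrt V$. For small $v_0$, both bounds give $\|\nabla\Phi\|\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use two standard facts \cite{milnor}. The manifold $\M$ has a smooth function $\varphi$ with finitely
many critical points, all nondegenerate. Near each of them, $\varphi$ is a constant plus a nondegenerate
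quadratic form in suitable coordinates.

\emph{Step 1: the exponent $2$.} Let $\varphi_0=\varphi$. Let $\varphi_1$ be $\varphi$ composed with a
diffeomorphism that moves the critical set off itself. Then
$\|\grad\varphi_0\|+\|\grad\varphi_1\|\ge c_3>0$ on $\M$. Put $a=5\eps/c_3$ and $\tilde f=\xi\varphi_i/a$, where
$\xi$ is Bernoulli with mean $a^2$ and $i\in\{0,1\}$. Then $f=a\varphi_i$, and Assumption \ref{A} holds with
constants independent of $\eps$. With at most $1/(2a^2)$ calls, all samples are zero with probability at
least $1/2$. On that event the output does not depend on $i$. So for one value of $i$, the expected gradient
norm is at least $ac_3/4>\eps$.

\emph{Step 2: the instance.} Let $q=\lfloor(\lceil d/2\rceil-3)/2\rfloor$. By Step 1 we may assume that the
claimed exponent exceeds $2$, and then $q\ge1$. At each critical point of $\varphi$, at least
$\lceil d/2\rceil$ eigenvalues of the Hessian have the same sign. So there are local coordinates $(z,z')$,
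with $z\in\R^{2q+3}$, in which
\[
\varphi=\text{const}\pm\big(C_0\|z\|^2+Q(z')\big)
\]
for a nondegenerate quadratic form $Q$. On the sphere, take the height function and
$q=\lfloor(d-3)/2\rfloor$ instead. Choose these charts disjoint, and in each of them add to $\varphi$ the term
\[
\pm b_1^2\,\chi(\|z'\|/b_2)\big(\Phi(z/b_1)-C_0\|z/b_1\|^2\big).
\]
Here $b_2$ is a small constant, and $b_1$ is a constant that is small compared with $b_2$. Let $f$ be $r^2$
times the resulting function on $\M$.

Where $\|z'\|\le b_2$, the $z$-gradient of $f$ is $\pm r^2b_1\nabla\Phi(z/b_1)$. Where $b_2\le\|z'\|\le2b_2$, the
$z'$-gradient has norm at least $r^2(cb_2-Cb_1^2/b_2)$. Outside the modified regions, $f=r^2\varphi$. By
Lemma \ref{lem:slope},
\begin{equation}\label{slope}
\|\grad f\|\ge cr^2/N\quad\text{except at points of the charts where $z/b_1$ is terminal.}
\end{equation}

Let $\xi=(\xi_0,\dots,\xi_N)$ have independent Bernoulli entries with mean $N^{-2}$. Define
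$\tilde f(\cdot,\xi)$ in the same way as $f$, with $N^2\xi_jg_j$ in place of $g_j$ in \eqref{W}. The
construction is affine in $W$, so
\[
\tilde f(\cdot,\xi)=f+\sum_j\frac{N^2\xi_j-1}N\,H_j.
\]
Here $H_j$ comes from the term $r^2c_1\psi(V)\varsigma(t-j)g_j$. The gradients of $f$ and of each $H_j$ are
bounded by $C$ and are $C$-Lipschitz. At any point, at most one $H_j$ has nonzero gradient. The coefficients
are independent, with mean zero and variance at most $1$. Hence Assumption \ref{A} holds with $L$ and
$\sigma$ depending only on $\M$.

\emph{Step 3: the queries.} Draw the distinct keys $w_2,\dots,w_N$ uniformly from $\mathcal Z$. Say that a
point of a chart \emph{probes} $w\in\mathcal Z$ if one of the two registers of $z/b_1$ is within $2r$ of $w$.
A point probes at most two elements of $\mathcal Z$, and a terminal point probes $w_N$.

We keep a counter $k$, initially $1$, and give the algorithm $w_0,\dots,w_k$. Call a point \emph{lucky} if it
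probes some $w_j$ with $j>k$. Near a point that is not lucky, $B_j(y^j)=0$ for all $j>k$. So $V>0$ there only
for $t\le k+\frac12$. The oracle's answer is therefore determined by
\[
w_0,\dots,w_k,\qquad\xi_0,\dots,\xi_{k+1},\qquad\xi_{k+1}w_{k+1}.
\]
After such a call, while $k<N$, we reveal $\xi_0,\dots,\xi_{k+1}$ for the sample used. If $\xi_{k+1}=1$, we also
reveal $w_{k+1}$ and increase $k$ by one. This only helps the algorithm.

Let the algorithm make $T\le N^3/8$ calls, and stop the process at the first lucky point. Given the history,
the entry $\xi_{k+1}$ of any sample is either unseen or known to be zero. So each call increases $k$ with
conditional probability at most $N^{-2}$. By Markov's inequality, $k$ reaches $N$ with probability at most
$TN^{-2}/(N-1)\le1/4$.

Given the history, the unrevealed keys are uniform among the elements of $\mathcal Z$ that have been neither
revealed nor probed. So the probability that a query or the output is lucky is at most
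\[
\frac{2N(T+1)}{4N^4-N-2T}\le\frac14.
\]
With probability at least $1/2$, the output is thus not terminal. By \eqref{slope}, some fixed choice of keys
gives $\E\|\grad f(\tilde x)\|\ge cN^{-1-8/q}$.

This exceeds $\eps$ for $N=\lfloor c'\eps^{-q/(q+8)}\rfloor$ with a small constant $c'>0$. The algorithm
therefore needs more than $N^3/8=\Omega(\eps^{-3+24/(q+8)})$ calls. Finally, $q+8\ge(d+24)/4$ in general, and
$q+8\ge(d+12)/2$ on the sphere.
\end{proof}

\section{Conclusion}

On a fixed compact manifold, the order $\eps^{-3}$ is not optimal for nonsmooth stochastic composite
optimization. Stored gradient estimates and a multilevel warm start give the exponent $p_d<3$ under the
usual assumptions. For $d\le4$ this exponent is $2$ and cannot be improved. In general, the optimal exponent
lies between $\max\{2,3-96/(d+24)\}$ and $p_d$, so it is $3-\Theta(1/d)$. We have not determined its exact
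value for $d\ge5$.

\end{document}
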